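# Online Convex Optimization and Static Convergence: An exact approach to automated regret analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the first-order algorithms with fixed coefficients whose dynamic regret on smooth, strongly convex objectives is controlled by the temporal variation of the problem. Jakob and Iannelli gave a semidefinite program (SDP) whose feasibility suffices for a regret of $\mathcal O(\mathcal S_T+\mathcal G_T+\mathcal V_T)$, the sum of the squared path length, the gradient variation and the function variation. We show that, under an observability condition, such a bound holds if and only if the algorithm converges linearly on static problems. In that case the sum can be replaced by a single quantity $\mathcal W_T=\mathcal O(\min\{\mathcal G_T,\mathcal V_T\})$. Up to a constant, it is the smallest additive measure of the increments $f_t-f_{t+1}$ that can bound the regret. We then construct a hierarchy of SDPs that recovers the best constants of a given algorithm within a factor $1+\mathcal O(1/N)$ from windows of $N$ rounds. Gradients and feasible sets may be unbounded, and minimizers may lie on the boundary.

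## I. INTRODUCTION

In Online Convex Optimization (OCO), each decision is made before its cost is known. Dynamic regret compares the decisions with a moving benchmark [1], here the sequence of minimizers. For smooth, strongly convex costs, variants of online gradient descent (O-GD) admit bounds in the path length, the squared path length or the function variation [2]–[5], and tracking bounds in the gradient drift [6]. These proofs are specific to the algorithm. Momentum methods behave differently and can diverge even if the minimizer never moves [7].

In static optimization, such proofs can be automated through Integral Quadratic Constraints (IQCs) [8] or performance estimation [9], [10], and exactness results are available [11], [12]. SDPs have also been applied to inexact online methods [13], projection-free online learning [14] and time-varying optimization [15], [16].

The work closest to ours is that of Jakob and Iannelli [17]. Their Theorem 5 applies to linear systems in feedback with a first-order oracle. If a Linear Matrix Inequality (LMI) is feasible, it gives
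$$\mathcal R_T=\mathcal O(\gamma_1\mathcal S_T+\gamma_2\mathcal G_T+\gamma_3\mathcal V_T).$$
This leaves open which algorithms have such a bound, whether all three terms are needed, and what the best sensitivities $\gamma_i$ are.

We answer these questions for explicit algorithms that keep their memory in the feasible set.

1. Linear convergence on static problems is sufficient for such a bound, and it is necessary under observability (Theorem 4).
2. Every such algorithm has regret $\mathcal O(1+\mathcal W_T)$, so the sum improves to less than a minimum. The measure $\mathcal W_T$ is optimal in the sense of Proposition 5. It can stay bounded while the earlier bounds grow polynomially in $T$ (Example 2).
3. An LMI hierarchy certifies every achievable vector of sensitivities up to an arbitrarily small loss (Theorem 6). Without constraints, the sensitivities to $\mathcal S_T$ and $\mathcal V_T$ need only LMIs of polynomial size (Proposition 7).

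Section II introduces the setting, and Section III develops the inequalities on which the analysis rests. Section IV contains the main results, Section V gives the smaller test, and Section VI concludes.

**Notation.** We write $\mathbb I_p=\{1,\dots,p\}$, $1_p$ for the all-ones vector, $\mathrm{vec}$ for stacking and $\Pi_{\mathcal X}$ for the Euclidean projection. Matrices act blockwise on stacked vectors, so factors $\otimes I_d$ are omitted. For $0<m<L$, $\mathcal F$ is the class of $m$-strongly convex, $L$-smooth functions on $\mathbb R^d$, and $\kappa=L/m$. We set $0\cdot\infty=0$.

The letter $K$ denotes a positive constant that may change between occurrences. It depends only on $m$, $L$, the matrices of the algorithm and the constants in the hypotheses. Subscripts indicate any further dependence.

## II. PROBLEM SETUP

### A. Online Convex Optimization

Let $\mathcal X\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $f_t\in\mathcal F$ have the minimizer $x_t^\star$ over $\mathcal X$. The gap $F_t(y)=f_t(y)-f_t(x_t^\star)$ satisfies
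$$F_t(y)\ge\tfrac m2\|y-x_t^\star\|^2,\qquad y\in\mathcal X.\tag{1}$$
The dynamic regret is $\mathcal R_T=\sum_{t=1}^TF_t(x_t)$.

Variation is measured on a convex set $\mathcal Y\supseteq\mathcal X$ that contains the gradient queries and is specified below. We introduce
$$w(\varphi)=\sup_{x,y\in\mathcal Y}\Big\{\varphi(x)-\varphi(y)-\tfrac L2\|x-y\|^2\Big\}.\tag{2}$$
Note that $w(\varphi)=w(-\varphi)\ge0$. With $\varphi_t=f_t-f_{t+1}$, put
$$\Delta_t=\mathrm{vec}\Big(\|x_t^\star-x_{t+1}^\star\|^2,\ \sup_{\mathcal Y}\|\nabla\varphi_t\|^2,\ \sup_{\mathcal Y}|\varphi_t|,\ w(\varphi_t)\Big),$$
$$\mathrm{vec}(\mathcal S_T,\mathcal G_T,\mathcal V_T,\mathcal W_T)=\sum_{t=1}^{T-1}\Delta_t .$$
We call $\mathcal W_T$ the *penalized variation*. The path length is $\mathcal P_T=\sum_{t<T}\|x_t^\star-x^\star_{t+1}\|$. Table I places our bound among earlier ones.

**Table I.** Dynamic regret for smooth, strongly convex objectives, omitting initial terms.

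| Ref. | Algorithm | Order of the bound | Conditions |
|---|---|---|---|
| [2] | O-GD | $\mathcal P_T$ | bounded gradients |
| [3], [4] | multi-step O-GD | $\min\{\mathcal P_T,\ \mathcal S_T+\sum_t\lVert\nabla f_t(x_t^\star)\rVert^2,\ \mathcal V_T\}$ | bounded gradients |
| [5] | multi-step O-GD | $\min\{\mathcal S_T,\mathcal V_T\}$ | $\mathcal X=\mathbb R^d$ |
| [17, Thm. 5] | general | $\mathcal S_T+\mathcal G_T+\mathcal V_T$ | a sufficient LMI |
| Thm. 4 | general, form (3) | $\mathcal W_T\le\min\{2\mathcal V_T,\ \mathcal G_T/(2L)\}$ | static linear convergence |

### B. General First-Order Algorithms

We consider algorithms with state $\xi_t=\mathrm{vec}(\xi_t^1,\dots,\xi_t^n)\in\mathcal X^n$ that evaluate $p$ gradients and $q$ projections per round:
$$\begin{aligned}
s_t&=C_s\xi_t+D_sz_t, & \delta_t^i&=\nabla f_t(s_t^i),\quad i\in\mathbb I_p,\\
\omega_t&=C_z\xi_t+D_zz_t-H\delta_t, & z_t^j&=\Pi_{\mathcal X}[\omega_t^j],\quad j\in\mathbb I_q,\\
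\xi_{t+1}&=A\xi_t+Bz_t, & x_t&=C_1\xi_t .
\end{aligned}\tag{3}$$
All statements refer to a family $\mathfrak X$ of feasible sets. The main cases are the family $\mathfrak X_c$ of all nonempty closed convex sets in all dimensions, and $\mathfrak X_u=\{\mathbb R^d:d\ge1\}$.

**Assumption 1.**

- (a) The $p+q$ evaluations can be ordered so that each involves only $\xi_t$ and earlier evaluations.
- (b) The rows of $[C_s\ D_s]$ and $[C_z\ D_z]$ sum to one. The rows of $[A\ B]$ and $C_1$ are probability vectors.
- (c) Unless $\mathfrak X\subseteq\mathfrak X_u$, the stepsizes $\alpha_j=(H1_p)_j$ are positive.

On $\mathbb R^d$, this covers every explicit algorithm of [17] with Kronecker structure. To see this, choose coordinates in which $x_t=\xi_t^1$ and the fixed point is $1_n\otimes x^\star$. Then regard each query and each new state component as a projection onto $\mathbb R^d$.

With constraints, (3) requires that gradients act through projections and that the memory stays in $\mathcal X$, which guarantees $x_t\in\mathcal X$. We do not treat realizations without this property.

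For each row of $[C_s\ D_s]$, add up the absolute values of its negative entries, and let $\beta$ be the largest such sum. All queries lie in
$$\mathcal Y=\{(1+\beta)a-\beta b:\ a,b\in\mathcal X\}.$$
Thus $\mathcal Y=\mathcal X$, as in [17], if the queries are convex combinations or if $\mathcal X=\mathbb R^d$.

A *run* is a trajectory of (3) for some $\mathcal X\in\mathfrak X$, $f_t\in\mathcal F$ and $\xi_1\in\mathcal X^n$. It is *static* if all $f_t$ coincide. We write $\xi_t^\star=1_n\otimes x_t^\star$ and
$$E_t=\sum_{l=1}^nF_t(\xi_t^l).$$
Convexity and (1) give $F_t(x_t)\le E_t$ and $\|\xi_t-\xi_t^\star\|^2\le\frac2mE_t$. A vector $\gamma\in\mathbb R^4_{\ge0}$ is *valid* if, for some $c$, all runs and horizons satisfy
$$\mathcal R_T\le cE_1+\gamma_1\mathcal S_T+\gamma_2\mathcal G_T+\gamma_3\mathcal V_T+\gamma_4\mathcal W_T.\tag{4}$$

The next assumption is a nonlinear counterpart of the observability assumed in [17]. It is used only for necessity.

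**Assumption 2.** There are $\nu$ and $c_o$ such that every static run satisfies $\|\xi_{\nu+1}-\xi^\star\|^2\le c_o\sum_{t=1}^{\nu+1}\|x_t-x^\star\|^2$.

**Example 1.** The online Nesterov method (O-NM),
$$s_t=(1+\beta)x_t-\beta x_{t-1},\qquad x_{t+1}=\Pi_{\mathcal X}[s_t-\tfrac1L\nabla f_t(s_t)],$$
has the form (3) with $\xi_t=\mathrm{vec}(x_t,x_{t-1})$. Its state consists of decisions, so Assumption 2 holds. The same applies to O-GD, multi-step O-GD and the projected heavy-ball method.

The accelerated method studied in [17] uses $s_t=x_t=\tau\xi^1_t+(1-\tau)\xi_t^2$ with $0<\tau<1$, and
$$\xi^1_{t+1}=\Pi_{\mathcal X}[x_t-\alpha_1\delta_t],\qquad \xi^2_{t+1}=\Pi_{\mathcal X}[\xi_t^2-\alpha_2\delta_t].$$
On static runs $\xi_2$ is a Lipschitz function of $(x_1,x_2)$, so both assumptions hold again.

## III. INEQUALITIES FOR VARYING OBJECTIVES

At a boundary minimizer, $\nabla f_t(x_t^\star)$ can be arbitrarily large, and so can its change between rounds. The estimates below depend on neither quantity.

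### A. Pointwise inequalities

If $\varphi=f-f'$ with $f,f'\in\mathcal F$, the linearization errors of both functions lie in $[0,\frac L2\|y-x\|^2]$. Hence
$$|\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle|\le\tfrac L2\|y-x\|^2.\tag{5}$$

**Lemma 1.** Let $f,f'\in\mathcal F$ have gaps $F,F'$, and let $\varphi=f-f'$ and $w=w(\varphi)$. For $x,y\in\mathcal Y$, integers $k\ge1$ and $\varepsilon\in(0,1]$:

- (a) $w\le\min\{2\sup_{\mathcal Y}|\varphi|,\ \frac1{2L}\sup_{\mathcal Y}\|\nabla\varphi\|^2\}$.
- (b) $|\varphi(x)-\varphi(y)|\le kw+\frac L{2k}\|x-y\|^2$.
- (c) $|\langle\nabla\varphi(x),y-x\rangle|\le w/\varepsilon+\varepsilon L\|y-x\|^2$.
- (d) $F'\le2F+6\kappa w$ on $\mathcal X$, and the minimizers satisfy $\|x^\star-x'^\star\|^2\le12\kappa w/m$.

*Proof.* In (a), the first bound is immediate. The second follows from $gr-\frac L2r^2\le g^2/(2L)$ with $g=\sup_{\mathcal Y}\|\nabla\varphi\|$ and $r=\|x-y\|$.

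For (b), divide the segment from $x$ to $y$ into $k$ equal parts and apply (2) to each. For (c), apply (2) and (5) to the points $x$ and $x+\varepsilon(y-x)$, and divide by $\varepsilon$.

For (d), let $y\in\mathcal X$. By (b) and (1),
$$F'(y)\le f(y)-f(x'^\star)+kw+\tfrac L{2k}\|y-x'^\star\|^2\le F(y)+kw+\tfrac\kappa kF'(y).$$
Take $k=\lceil2\kappa\rceil\le3\kappa$. The last claim follows from $y=x^\star$ and (1). ∎

Applying (b) with $k=t-1$ to each increment gives
$$w(f_1-f_t)\le(t-1)\sum_{\tau<t}w(\varphi_\tau).\tag{6}$$
The combination of a constant and a quadratic tolerance in (2) is familiar from inexact oracles [18]. Part (d) says that $f$ and $f'$ are close in the sense of Huang and Wang [19].

We next compare single rounds of (3). Let $\Phi_f$ denote the state update under the objective $f$.

**Lemma 2.** Let Assumption 1 hold. Let $f,f'\in\mathcal F$, $\xi\in\mathcal X^n$ and $\varrho=\|\xi-\xi^\star\|$, where unprimed quantities refer to $f$.

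- (a) The maps from $\xi$ to $s$, $\omega$, $z$ and $\Phi_f(\xi)$ are $K$-Lipschitz. All components of $s$, $z$ and $\Phi_f(\xi)$ lie within $K\varrho$ of $x^\star$.
- (b) $F(z^j)\le K\varrho^2$ for all $j$.
- (c) For $\varepsilon\in(0,1]$,
$$\|\Phi_{f'}(\xi)-\Phi_f(\xi)\|^2\le K\big(w(f-f')/\varepsilon+\varepsilon\varrho^2\big).$$

*Proof.* Put $g^\star=\nabla f(x^\star)$. Lipschitz continuity follows along the evaluation order. Since $\Pi_{\mathcal X}[x^\star-\alpha_jg^\star]=x^\star$, the state $\xi^\star$ produces $s^i=z^j=x^\star$ and is a fixed point. This proves (a).

By (a), $\omega^j=x^\star-\alpha_jg^\star+u$ with $\|u\|\le K\varrho$. With $\tilde z=z^j-x^\star$, the projection inequality $\langle\omega^j-z^j,x^\star-z^j\rangle\le0$ gives
$$\alpha_j\langle g^\star,\tilde z\rangle\le\langle u,\tilde z\rangle-\|\tilde z\|^2\le\|u\|^2/4.$$
Either $\alpha_j>0$ or $g^\star=0$. So (b) follows from $F(z^j)\le\langle g^\star,\tilde z\rangle+\frac L2\|\tilde z\|^2$.

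For (c), let $\varphi=f-f'$, $w=w(\varphi)$ and $e^i=\nabla\varphi(s'^i)$. By (a) and Lemma 1(d), all queries and projections of both rounds lie within $K(\varrho+\sqrt w)$ of $x^\star$. Applying Lemma 1(c) to $z'^j-s'^i$ and to $z^j-s'^i$ gives
$$|\langle e^i,z'^j-z^j\rangle|\le K(w/\varepsilon+\varepsilon\varrho^2).$$
Since $\delta'^i=\nabla f(s'^i)-e^i$, we can write
$$\omega'^j-\omega^j=\zeta^j+\sum_iH_{ji}e^i,\qquad\|\zeta^j\|\le K\sum_{l\text{ before }j}\|z'^l-z^l\|.$$
Projections satisfy $\|z'^j-z^j\|^2\le\langle\omega'^j-\omega^j,z'^j-z^j\rangle$. Young's inequality therefore yields
$$\|z'^j-z^j\|^2\le\|\zeta^j\|^2+K(w/\varepsilon+\varepsilon\varrho^2).$$
Induction along the evaluation order bounds $\|z'-z\|^2$. Finally, $\Phi_{f'}(\xi)-\Phi_f(\xi)=B(z'-z)$. ∎

Part (c) does not require the gradient errors $e^i$ to be small in norm. Only their action on feasible directions matters.

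### B. A lossless variational constraint

The variational IQCs of [15], [17] are necessary conditions on the oracle signals. For function variation on $\mathbb R^d$, there is a condition that is also sufficient. Given points $y_i$, vectors $g_i$ and scalars $\hat f_i$, define
$$Q_{ij}=\hat f_i-\hat f_j-\langle g_j,y_i-y_j\rangle-\frac m2\|y_i-y_j\|^2-\frac{\|g_i-g_j-m(y_i-y_j)\|^2}{2(L-m)}.$$

**Proposition 3.** Consider finitely many data $(y_i,g_i,\hat f_i)$ with time stamps $t_i\in\mathbb I_N$, and numbers $v_1,\dots,v_{N-1}\ge0$. Put $v(t,\tau)=v(\tau,t)=\sum_{t\le l<\tau}v_l$ for $t\le\tau$. There exist $f_1,\dots,f_N\in\mathcal F$ with
$$f_{t_i}(y_i)=\hat f_i,\qquad\nabla f_{t_i}(y_i)=g_i,\qquad\sup_{\mathbb R^d}|f_t-f_{t+1}|\le v_t$$
if and only if
$$Q_{ij}\ge-v(t_i,t_j)\quad\text{for all }i,j.\tag{7}$$

*Proof.* Let $\Lambda=L-m$, and define
$$\ell_i(x)=\hat f_i-\tfrac m2\|y_i\|^2+\langle g_i-my_i,x-y_i\rangle,\qquad u_i(x)=\ell_i(x)+\tfrac\Lambda2\|x-y_i\|^2.$$
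Completing the square gives $Q_{ij}=\min_x(u_i-\ell_j)(x)$. Hence (7) states that $\ell_j\le u_i+v(t_i,t_j)$.

If the functions exist, then $h_t=f_t-\frac m2\|\cdot\|^2$ is convex and $\Lambda$-smooth. Therefore
$$\ell_j\le h_{t_j}\le h_{t_i}+v(t_i,t_j)\le u_i+v(t_i,t_j).$$

Conversely, assume (7) and write $u_i(x)=\frac\Lambda2\|x-c_i\|^2+b_i$. Minimizing over probability vectors $\mu$, set
$$h_t(x)=\min_\mu\Big\{\tfrac\Lambda2\Big\|x-\sum_i\mu_ic_i\Big\|^2+\sum_i\mu_i\big(b_i+v(t,t_i)\big)\Big\}.$$
This is a Moreau envelope of a polyhedral convex function, so it is convex and $\Lambda$-smooth. Since $|v(t,t_i)-v(t+1,t_i)|\le v_t$, we have $|h_t-h_{t+1}|\le v_t$.

Choosing $\mu_j=1$ shows $h_{t_j}\le u_j$. For any $\mu$, the points $x_i=x+c_i-\sum_l\mu_lc_l$ have $\mu$-mean $x$, and the expression in braces equals $\sum_i\mu_i(u_i(x_i)+v(t,t_i))$. For $t=t_j$, this is at least $\ell_j(x)$.

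Thus $\ell_j\le h_{t_j}\le u_j$, which fixes the value and gradient at $y_j$. Take $f_t=h_t+\frac m2\|\cdot\|^2$. ∎

The case $N=1$ is the interpolation theorem of Taylor, Hendrickx and Glineur [10]. The construction combines the convex envelope formula of [20] with McShane's extension [21], applied in the time variable.

## IV. MAIN RESULTS

### A. Regret from static convergence

**Theorem 4.** Let Assumption 1 hold for an arbitrary family $\mathfrak X$, and consider the following statements.

- (i) There are $c_0$ and $\rho\in(0,1)$ such that $E_{t+1}\le c_0\rho^tE_1$ for all static runs and $t\ge0$.
- (ii) There is $c$ such that $\sum_{t=1}^TE_t\le c(E_1+\mathcal W_T)$ for all runs and $T$.
- (iii) There is $c$ such that $\mathcal R_T\le c(E_1+\mathcal W_T)$ for all runs and $T$.
- (iv) Some $\gamma\in\mathbb R^4_{\ge0}$ is valid.

Then (i) ⇔ (ii) ⇒ (iii) ⇒ (iv). Under Assumption 2, all four statements are equivalent. In particular, (i) implies
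$$\mathcal R_T\le c\Big(E_1+\min\Big\{2\mathcal V_T,\ \frac{\mathcal G_T}{2L}\Big\}\Big).\tag{8}$$

*Proof.* We may assume that some $\mathcal X\in\mathfrak X$ has two points, since otherwise $E_t\equiv0$.

*The memory is stable.* Suppose that $\xi_t\to\xi^\star$ on all static runs. We claim that the substochastic matrix $A$ has spectral radius below one. Otherwise, the Perron–Frobenius theorem provides a probability vector $\pi$ with $\pi^\top A=\pi^\top$. The row sums of $[A\ B]$ then force $\pi^\top B=0$, so $\pi^\top\xi_t$ is constant. This contradicts convergence from $\xi_1=1_n\otimes y$ with $y\ne x^\star$.

On any run, convexity gives $F_1(\xi^l_{t+1})\le\sum_iA_{li}F_1(\xi_t^i)+\sum_jB_{lj}F_1(z_t^j)$. Fix $\rho<1$ above the spectral radius of $A$. Iterating yields
$$\sum_lF_1(\xi_{t+1}^l)\le K\rho^tE_1+K\sum_{\tau=1}^t\rho^{t-\tau}\sum_jF_1(z_\tau^j).\tag{9}$$

*(i) ⇒ (ii).* Increase $\rho$ so that (i) and (9) hold with the same value. Fix $N\ge1$ and $\varepsilon\in(0,1]$, and put
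$$\bar w=\sum_{t=1}^Nw(\varphi_t),\qquad\Omega=\bar w/\varepsilon+\varepsilon E_1.$$
By (6), $w(f_1-f_t)\le N\bar w$ for $t\le N+1$.

Let $\bar\xi_t$ be the static run with objective $f_1$ that starts from $\xi_1$. By (i), $\|\bar\xi_t-\xi_1^\star\|^2\le K\rho^{t-1}E_1$. For $t\le N$, Lemma 2(a) and (c) give
$$\begin{aligned}\|\xi_{t+1}-\bar\xi_{t+1}\|&\le\|\Phi_{f_t}(\xi_t)-\Phi_{f_t}(\bar\xi_t)\|+\|\Phi_{f_t}(\bar\xi_t)-\Phi_{f_1}(\bar\xi_t)\|\\&\le K\|\xi_t-\bar\xi_t\|+K_N\sqrt\Omega.\end{aligned}$$
Hence $\|\xi_t-\bar\xi_t\|^2\le K_N\Omega$. Lemma 1(d) bounds $\|x_1^\star-x_t^\star\|^2$ by $K_N\bar w$, so
$$\|\xi_t-\xi_t^\star\|^2\le K\rho^{t-1}E_1+K_N\Omega.$$
Lemmas 1(d) and 2(b) now imply
$$F_1(z_t^j)\le2F_t(z_t^j)+6\kappa N\bar w\le K\rho^{t-1}E_1+K_N\Omega.$$
Insert this into (9), and use Lemma 1(d) to pass from $F_1$ to $F_{t+1}$. We obtain
$$E_{t+1}\le K(t+1)\rho^tE_1+K_N(\bar w/\varepsilon+\varepsilon E_1),\qquad0\le t\le N.\tag{10}$$
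Here $K$ is independent of $N$ and $\varepsilon$, and $K_N$ is independent of $\varepsilon$.

First choose $N$ with $K(N+1)\rho^N\le\frac14$. Then choose $\varepsilon$ with $K_N\varepsilon\le\frac14$. With these choices fixed,
$$E_{N+1}\le\tfrac12E_1+K\bar w,\qquad\sum_{t=1}^NE_t\le K(E_1+\bar w).$$
Extend the run by $f_t=f_T$ for $t>T$, and apply both inequalities to consecutive blocks of $N$ rounds. The first gives $\sum_{b\ge0}E_{bN+1}\le2E_1+K\mathcal W_T$. The second then gives (ii).

*(ii) ⇒ (iii) ⇒ (iv).* Use $F_t(x_t)\le E_t$ and take $\gamma=(0,0,0,c)$. Lemma 1(a) gives (8).

*(ii) ⇒ (i).* All static runs satisfy
$$\sum_{t\ge1}E_t\le KE_1,\tag{11}$$
where we may take $K>1$. Applied from time $t$, this shows that the tails $\Sigma_t=\sum_{\tau\ge t}E_\tau$ obey $\Sigma_t\le K(\Sigma_t-\Sigma_{t+1})$. Thus $E_{t+1}\le\Sigma_{t+1}\le K(1-1/K)^tE_1$.

*(iv) ⇒ (i) under Assumption 2.* On static runs, (4) and (1) give $\sum_t\|x_t-x^\star\|^2\le KE_1$. Apply Assumption 2 to all shifts of the run, and Lemma 2(a) to its first $\nu$ states. This gives $\sum_t\|\xi_t-\xi^\star\|^2\le KE_1$. In particular $\xi_t\to\xi^\star$, so (9) holds. Summing (9) and using Lemma 2(b) yields (11), and hence (i). ∎

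Theorem 4 shows that, under Assumptions 1 and 2, any bound of the form in [17, Thm. 5] improves to (8), however it was obtained. The robustness of exponentially stable systems to disturbances of small norm is classical [22]. Here the disturbances need not have small norm, and the conclusion concerns function values at boundary minimizers.

By (9) and Lemma 2(b), uniform linear convergence of $\|\xi_t-\xi^\star\|$ implies (i). Static IQC certificates [8] therefore become regret certificates, as do classical Lyapunov proofs. For instance, on static runs of O-NM with $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, the quantity
$$F(x_t)+\tfrac m2\|x_{t-1}+\sqrt\kappa(x_t-x_{t-1})-x^\star\|^2$$
contracts by $1-1/\sqrt\kappa$ per step [23, proof of Thm. 10.42]. Thus O-NM satisfies (iii) for every $\kappa$ and every feasible set.

The next result shows that no smaller measure of the increments can replace $w$.

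**Proposition 5.** Let Assumption 1 hold, and fix a feasible set with $\mathcal Y=\mathcal X$. Suppose that a functional $\tilde w$ satisfies $\mathcal R_T\le cE_1+\sum_{t<T}\tilde w(\varphi_t)$ for all runs on $\mathcal X$. Then $\tilde w(f-f')\ge w(f-f')$ for all $f,f'\in\mathcal F$.

*Proof.* Let $\varphi=f-f'$ and $x,y\in\mathcal X$. Take $T=2$, $f_1=f-\langle\nabla f(y),\cdot\rangle$, $f_2=f_1-\varphi$ and $\xi_1=1_n\otimes y$. Both functions lie in $\mathcal F$. Since $\nabla f_1(y)=0$, we have $E_1=0$ and $x_2=y$. Therefore
$$\tilde w(\varphi)\ge f_2(y)-f_2(x)\ge\varphi(x)-\varphi(y)-\tfrac L2\|x-y\|^2.$$
Take the supremum over $x$ and $y$. ∎

**Example 2.** Let $T\ge4$, $a=T^{-1/2}$, $m=1$, $L=2$ and $\mathcal Y=\mathcal X=[0,1]\times[0,a^2]$. Consider
$$f_t(x)=\tfrac12\|x-(\tfrac12,0)\|^2+(-1)^t\big(ax^{(1)}+x^{(2)}\big).$$
Then $\mathcal P_T$ and $\mathcal V_T$ have order $\sqrt T$, while $\mathcal G_T$ and $\sum_t\|\nabla f_t(x_t^\star)\|^2$ have order $T$. Every earlier bound in Table I that applies is therefore at least of order $\sqrt T$. In contrast,
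$$w(\varphi_t)\le\sup_r(2ar-r^2)+2a^2=3a^2.$$
Hence $\mathcal W_T\le3$, and Theorem 4 gives bounded regret.

Bounds in $\mathcal S_T$ alone, known for O-GD variants when $\nabla f_t(x_t^\star)=0$, depend on more than the increments and can be smaller than $\mathcal W_T$. This is why we retain all four terms in the next subsection.

### B. Regret with exact sensitivities

Let $\mathfrak X$ be $\mathfrak X_c$ or $\mathfrak X_u$. We describe a window of rounds by the Gram matrix technique of [9], [10]. Two further issues must be handled: the suprema in $\Delta_t$ range over infinitely many points, and (4) concerns all horizons.

Fix a *level* $(N,k)$ with $N\ge2$ and $k\ge1$. The *nodes* are the $r=N+n+q(N-1)$ unknown vectors $x_t^\star$ ($t\le N$), $\xi_1^l$ and $z_t^j$ ($t<N$). The *test points* are the following formal combinations of nodes.

- For $\mathfrak X_c$: all $(1+\beta)a-\beta b$, where $a$ and $b$ are averages of $k$ nodes, with repetition allowed.
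- For $\mathfrak X_u$: all affine combinations with coefficients in $\frac1k\mathbb Z\cap[-k,k]$.

By (3), the state components and decisions for $t\le N$ and the queries for $t<N$ are also fixed affine combinations of nodes. Let $\mathcal Z$ list the nodes and all these combinations.

For $y\in\mathcal Z$ and $t\le N$, introduce an unknown gradient $g_t(y)$ and value $\hat f_t(y)$. Define $\omega_t$ by (3) with $\delta_t^i=g_t(s_t^i)$, and put $\hat\varphi_t=\hat f_t-\hat f_{t+1}$. With further unknowns $\hat\Delta_t\in\mathbb R^4$ for $t<N$, impose the following constraints.

**(C1)** For each $t$, the data $(y,g_t(y),\hat f_t(y))$, $y\in\mathcal Z$, satisfy $Q_{ij}\ge0$ for all pairs.

**(C2)** For $\mathfrak X_c$, all nodes $y$ satisfy
$$\langle\omega_t^j-z_t^j,y-z_t^j\rangle\le0,\qquad\langle g_t(x_t^\star),y-x_t^\star\rangle\ge0.$$
For $\mathfrak X_u$, we instead require $\|\omega_t^j-z_t^j\|^2\le0$ and $\|g_t(x_t^\star)\|^2\le0$.

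**(C3)** We have $\hat\Delta_t\ge0$ and, for all test points $y,y'$ and both signs,
$$\hat\Delta_t\ge\mathrm{vec}\Big(\|x_t^\star-x_{t+1}^\star\|^2,\ \|g_t(y)-g_{t+1}(y)\|^2,\ \pm\hat\varphi_t(y),\ \hat\varphi_t(y)-\hat\varphi_t(y')-\tfrac L2\|y-y'\|^2\Big).$$

Let $G\succeq0$ be the Gram matrix of all unknown vectors, and let $h$ collect all unknown scalars. Each constraint reads $\mathrm{tr}(M_iG)+a_i^\top h\ge0$ with known $M_i$ and $a_i$. Together they define a convex cone $\mathcal K$.

Express $\mathcal R_N$ and $E_t$ through the values $\hat f_t$, and define
$$J=\mathcal R_N+\eta\sum_{t=1}^NE_t-\frac{N\eta}2E_1-\sum_{t<N}\gamma^\top\hat\Delta_t=:a(\gamma,\eta)^\top h.$$
The vector $a(\gamma,\eta)$ is affine in $(\gamma,\eta)$.

Finally, let the columns of $\Theta$ be a basis of the range of a Gram matrix of maximal rank in $\mathcal K$. This is facial reduction [24]. It removes the linear relations forced by the constraints and does not depend on $(\gamma,\eta)$. Our LMI in $(\lambda,\gamma,\eta)$ is
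$$\Theta^\top\Big(\sum_i\lambda_iM_i\Big)\Theta\preceq0,\qquad a(\gamma,\eta)+\sum_i\lambda_ia_i=0,\qquad\lambda,\gamma\ge0,\quad\eta>0.\tag{12}$$

**Theorem 6.** Let Assumption 1 hold, and let $\mathfrak X$ be $\mathfrak X_c$ or $\mathfrak X_u$.

- (a) If (12) is feasible at some level $(N,k)$, then Theorem 4(i) holds and all runs satisfy
$$\mathcal R_T+\frac\eta2\sum_{t=1}^TE_t\le\frac{N\eta}2E_1+\gamma_1\mathcal S_T+\gamma_2\mathcal G_T+\gamma_3\mathcal V_T+\gamma_4\mathcal W_T.\tag{13}$$
- (b) Suppose that Theorem 4(i) holds and that $\gamma$ is valid with $(\gamma_2,\gamma_3,\gamma_4)\ne0$. Then there are $C$ and $N_0$ such that, for each $N\ge N_0$ and all sufficiently large $k$, (12) is feasible with sensitivities $(1+C/N)\gamma$. For $\mathfrak X_c$, every $k\ge N^4$ suffices.

*Proof.* We first show that (12) is solvable in $\lambda$ if and only if $J\le0$ on $\mathcal K$. Ranges of positive semidefinite matrices add under summation. Hence every $G$ in $\mathcal K$ equals $\Theta G'\Theta^\top$ with $G'\succeq0$, and some such $G'$ is positive definite. If (12) holds, then $J\le\sum_i\lambda_i\mathrm{tr}(M_iG)\le0$ on $\mathcal K$.

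For the converse we use [25, Thm. 28.2]: a convex program with finite value and affine constraints has Kuhn–Tucker multipliers if a feasible point lies in the relative interior of its domain. So there is $\lambda\ge0$ with
$$J+\sum_i\lambda_i\big(\mathrm{tr}(\Theta^\top M_i\Theta G')+a_i^\top h\big)\le0$$
for all $G'\succeq0$ and all $h$. This is (12).

*(a)* A run of length $N$ defines a point of $\mathcal K$. All test points lie in $\mathcal Y$, so the least admissible $\hat\Delta_t$ is at most $\Delta_t$. Thus $J\le0$ gives, for every interval $[t_0,t_1]$ of $N$ rounds,
$$\sum_{t=t_0}^{t_1}\big(F_t(x_t)+\eta E_t\big)\le\frac{N\eta}2E_{t_0}+\sum_{t=t_0}^{t_1-1}\gamma^\top\Delta_t.\tag{14}$$
The same holds for shorter intervals: repeat the last objective and discard the additional nonnegative terms on the left.

Sum (14) over the intervals $[\tau,\tau+N-1]\cap[1,T]$ for $2-N\le\tau\le T$. Every round occurs $N$ times, and every increment occurs $N-1$ times. Round 1 is a left endpoint $N$ times, and every other round once. Dividing by $N$ gives (13). On static runs, (13) implies (11) and hence Theorem 4(i).

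*(b)* Write $U=\sum_{t<N}\gamma^\top\Delta_t$, $\hat U=\sum_{t<N}\gamma^\top\hat\Delta_t$ and $\mathcal E=\sum_{t\le N}E_t$. Lemma 1(a) gives $\mathcal W_N\le K_\gamma U$. By validity and Theorem 4(ii), there is $c\ge1$, independent of $N$, with $\mathcal R_N\le cE_1+U$ and $\mathcal E\le c(E_1+U)$ on all runs. For $0\le\theta\le1/c$, it follows that
$$\mathcal R_N+\theta\mathcal E\le2cE_1+(1+c\theta)U.\tag{15}$$

Take any point of $\mathcal K$, factor $G$ into vectors, and use (C1) and Proposition 3 to interpolate each $f_t$ separately. For $\mathfrak X_c$, let $\mathcal X$ be the convex hull of the nodes. For $\mathfrak X_u$, let it be the whole space. By (C2), $z_t^j=\Pi_{\mathcal X}[\omega_t^j]$ and $x_t^\star$ minimizes $f_t$ on $\mathcal X$. We have therefore constructed a run with the given values of $\mathcal R_N$ and $E_t$.

For $\mathfrak X_c$ and $k\ge N^4$, Appendix A shows that this run satisfies
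$$U\le(1+1/N)\hat U+(b/N)\mathcal E,\tag{16}$$
where $b>0$ is independent of $N$ and $k$. Set
$$\eta=\frac{4c}N,\qquad\theta=\frac{4c+2b}N,\qquad N_0=c(4c+2b),\qquad C=1+2N_0.$$
For $N\ge N_0$ we have $c\theta\le1$ and $(1+c\theta)(1+1/N)\le1+C/N$. Inserting (16) into (15) gives
$$\mathcal R_N+\eta\mathcal E\le\frac{N\eta}2E_1+(1+C/N)\hat U.\tag{17}$$
This is $J\le0$ for the sensitivities $(1+C/N)\gamma$. For $\mathfrak X_u$, Appendix B derives (17) from (15) for all large $k$, with $b=1$. ∎

By Theorems 4 and 6, some level of (12) is feasible exactly when the algorithm converges linearly on static problems. Increasing $\gamma_4$ preserves validity, so in that case the certified vectors are dense in the set of all valid vectors. Minimizing a weighted sum of the $\gamma_i$ over the hierarchy therefore approaches the best value that any proof of (4) can give.

The following example shows that the LMI of [17, Thm. 5] can miss a valid bound altogether.

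**Example 3.** Let $S=\sqrt{L^2+(L-m)^2}$. On $\mathbb R^d$, two gradient steps of lengths $\frac2{m+S}$ and $\frac2{2L+m-S}$, in this order, contract the distance to the minimizer by $\frac{S-L}{2m+S-L}$ [26, Sec. 2.2]. For $m=1$ and $L=21$, the steps are $\frac1{15}$ and $\frac17$, and the factor is $\frac45$. This two-step O-GD thus satisfies Theorem 4(i), and (12) certifies it.

Now feed its first oracle channel with the gradient of $\frac m2\|x\|^2$ and its second with that of $\frac L2\|x\|^2$. Each channel satisfies every IQC valid for $\mathcal F$, with zero variation, yet $x_{t+1}=-\frac{28}{15}x_t$. No test that constrains the channels separately can succeed. This includes the block-diagonal multiplier structure of [17, Thm. 5]. Cross terms appear in [17] only as an implementation option.

## V. A TEST OF POLYNOMIAL SIZE

For $\mathfrak X_c$ and $k=N^4$, there are at most $(k+1)^{2r}=N^{\mathcal O(N)}$ test points. For $\mathfrak X_u$ and $\gamma_2=\gamma_4=0$, Proposition 3 makes them unnecessary.

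At time $t$, keep only the data at $x_t^\star$, $x_t$, $\xi_t^l$ and, if $t<N$, $s_t^i$. Retain (C2), $\hat\Delta_t\ge0$ and $\hat\Delta_{t,1}\ge\|x_t^\star-x_{t+1}^\star\|^2$. Replace all other constraints by (7) with $v_t=\hat\Delta_{t,3}$. The resulting LMI (12) has order $\mathcal O(N)$ and $\mathcal O(N^2)$ multipliers.

**Proposition 7.** Let Assumption 1 hold, and let $\mathfrak X=\mathfrak X_u$ and $\gamma_2=\gamma_4=0$. If the reduced LMI is feasible, then (13) holds. If Theorem 4(i) holds and $\gamma$ is valid with $\gamma_3>0$, then there is $C$ such that the reduced LMI is feasible with $(1+C/N)\gamma$ for all large $N$.

*Proof.* By necessity in Proposition 3, every run satisfies the reduced constraints with $\gamma^\top\hat\Delta_t\le\gamma^\top\Delta_t$. If a function variation is infinite, we use a sufficiently large finite $v_t$, which is possible because (7) consists of finitely many inequalities. Part (a) of the proof of Theorem 6 now applies.

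By sufficiency in Proposition 3, every point of the reduced cone comes from a run with $U\le\hat U$. Hence (16) holds with $b=1$, and part (b) applies. ∎

By (8), a valid vector of this form exists whenever Theorem 4(i) holds. The reduced hierarchy therefore certifies every unconstrained algorithm that converges linearly on static problems.

## VI. CONCLUSION

For observable algorithms of the form (3), variation bounds on dynamic regret are equivalent to linear convergence on static problems. They always hold with the penalized variation, which is at most of the order of the smaller of the function and gradient variations. Their best constants are limits of SDP values.

The constants produced by the proof of Theorem 4 can be large, and the general hierarchy is expensive. We have not evaluated it numerically. Exact tests of polynomial size for constrained problems, and algorithms whose memory leaves the feasible set, remain open.

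## APPENDIX

### A. On the test points for constrained problems

Let $D$ be the diameter of the set of nodes. By Lemma 2(a), the components of $\xi_t$, $z_t$ and $\xi_{t+1}$ lie within $K\sqrt{E_t}$ of $x_t^\star$. Those of $\xi_{t+1}$ also lie within $K\sqrt{E_{t+1}}$ of $x_{t+1}^\star$. Chaining these estimates gives, for either family,
$$D^2\le K\Big(\sum_{t\le N}\sqrt{E_t}\Big)^2\le KN\mathcal E.\tag{18}$$

For $\mathfrak X_c$ we use Maurey's sampling argument [27]. Every $x\in\mathcal Y$ equals $(1+\beta)a-\beta a'$, where $a$ and $a'$ are means of probability distributions on the nodes. Replace each by the average of $k$ independent samples. This gives a random test point $\hat x$ with
$$\mathbb E\hat x=x,\qquad\mathbb E\|\hat x-x\|^2\le\vartheta:=(1+2\beta)^2D^2/k.$$
By (5), $|\mathbb E\varphi_t(\hat x)-\varphi_t(x)|\le L\vartheta/2$. Two independently sampled points satisfy $\mathbb E\|\hat x-\hat y\|^2\le\|x-y\|^2+2\vartheta$. Taking expectations in (C3) therefore gives
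$$\Delta_{t,3}\le\hat\Delta_{t,3}+L\vartheta/2,\qquad\Delta_{t,4}\le\hat\Delta_{t,4}+2L\vartheta.$$
Some realization of $\hat x$ lies within $\sqrt\vartheta$ of $x$, and $\nabla\varphi_t$ is $2L$-Lipschitz. By Young's inequality,
$$\Delta_{t,2}\le(1+1/N)\hat\Delta_{t,2}+4(N+1)L^2\vartheta.$$
Also $\Delta_{t,1}\le\hat\Delta_{t,1}$. Summing over $t$ and using (18),
$$U\le(1+1/N)\hat U+K_\gamma N^3\mathcal E/k.$$
For $k\ge N^4$ this is (16).

### B. On the test points for unconstrained problems

An unconstrained run can be restricted to any linear subspace that contains its nodes. Indeed, the orthogonal projector onto that subspace fixes all states and queries, and it maps gradients to those of the restricted functions, which again lie in $\mathcal F$. Thus (3), the minimizers, the gaps and (C3) are preserved.

Fix $N\ge N_0$, and suppose that (17) fails at a point of $\mathcal K$ for arbitrarily large $k$. Since $\mathcal R_N\le\mathcal E$ and $\hat U\ge0$, each such point has $\mathcal E>0$. Scale it so that $\mathcal E=1$. Then $\hat U\le1+\eta$, so the components $\hat\Delta_{t,i}$ with $\gamma_i>0$ are bounded.

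Realize each point as a run in dimension at least $r$. Translate it so that $x_1^\star=0$, and restrict it to an $r$-dimensional subspace containing the nodes. Identify these subspaces with $\mathbb R^r$. The nodes are bounded by (18), and each $\nabla f_t$ is $L$-Lipschitz and vanishes at a node.

If $\gamma_3>0$, subtract a common constant from the objectives so that $f_1(0)=0$. Since $0$ is a test point, all $f_t(0)$ are then bounded. If $\gamma_3=0$, normalize each $f_t(0)$ to zero, which affects only a variation of weight zero.

By the Arzelà–Ascoli theorem, along a subsequence with $k\to\infty$ the objectives and their gradients converge locally uniformly. We may assume that the nodes and the weighted components of $\hat\Delta_t$ converge too. The limit is a run with $\mathcal E=1$ and
$$\mathcal R_N+\eta\ge2cE_1+(1+C/N)\lim\hat U.$$

Because $x_1^\star=0$, the span of the limiting nodes equals their affine hull. Every point of it is a limit of test points, by rounding the coefficients. Restricting the limiting run to this span and passing to the limit in (C3) gives $U\le\lim\hat U$.

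Now (15) yields $\mathcal R_N+\theta\le2cE_1+(1+C/N)\lim\hat U$. This contradicts $\theta>\eta$, so (17) holds for all large $k$.
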